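\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{{\rm op}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{MIDAS Panel Regressions That Match the Kalman Filter}
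\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many MIDAS weights are needed to forecast as accurately as the Kalman filter of the true high-frequency model. With $m$ high-frequency lags, order $\log(1/\tau)\log(1+m/\log(1/\tau))$ weights per covariate are necessary and sufficient to come within a factor $1+\tau$ of the optimal mean squared error, uniformly over processes whose spectral density is analytic in the logarithm of the frequency. The dictionary is explicit, and the constants do not depend on the number of covariates, the strength of the factors, or the distance to a unit root. Polynomial dictionaries can require order $\sqrt m$ weights. In Gaussian panels with common shocks, a factor-augmented group LASSO built on our dictionary attains the minimax regret against the Kalman filter.
\end{abstract}

\section{Introduction}
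A MIDAS regression replaces the $m$ high-frequency lags of each covariate by a few weighted averages; see \cite{gsv2006}. In high dimensions, the weights come from a dictionary of $L$ functions fixed in advance. The main competitor is the Kalman filter, which uses every observation optimally but needs a complete state-space model. The theory of high-dimensional MIDAS regressions does not say how much the dictionary loses against this benchmark. In the factor-augmented panel regression of \cite{source}, the loss is part of a misspecification term that is assumed to be no larger than the estimation error. A similar term appears in \cite{bgs2022}, \cite{bbgs2023}, and \cite{bs2024}.

We derive this loss from the high-frequency model. Theorem~\ref{thm:dict} gives the smallest possible size of a dictionary, up to a constant, for every number of lags and every small tolerance. The optimum is attained by polynomials on dyadic blocks of lags, and not by the usual Legendre or \cite{almon1965} polynomials. The bound is free of dimensions and condition numbers. This matters for factor models, whose spectral density matrices become ill-conditioned as covariates are added. Theorems~\ref{thm:upper} and~\ref{thm:lower} then give the minimax cost of learning the Kalman forecast from a panel.

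The closest econometric work is \cite{bgw2013}. They identify small factor models in which MIDAS reproduces the Kalman weights and evaluate the discrepancy numerically in others. \cite{bumidas} derives an optimal direct representation for temporally aggregated VARMA processes, and \cite{fms2015} compare restricted and unrestricted weights by simulation. \cite{ballarin2024} note the difficulty of relating MIDAS and factor model forecasts formally.

The closest mathematical work is \cite{slip}, which builds on \cite{hsz2017}. They approximate the Kalman weights by polylogarithmically many fixed filters when the closed-loop matrix of the filter is diagonalizable with real eigenvalues, with constants that depend on the dimension of the observations and on norms of the system. We restrict the process rather than its filter, allow complex roots and infinite-dimensional states, and obtain matching upper and lower bounds. See also \cite{mh2026} on online prediction of linear systems and \cite{song2026} on the number of states needed under long memory.

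Several ingredients are borrowed. Piecewise polynomials on geometric meshes come from the $hp$ finite element method; see \cite{gb1986} and, for a nonlocal operator, \cite{fmms2023}. Their piecewise constant version resembles the lag weights of \cite{fg2007} and \cite{corsi2009}. Ranks of order $\log m\log(1/\tau)$ are familiar for scalar exponentials; see \cite{bt2017}. Our estimator combines the instrumental variable loadings of \cite{madansky1964} with GLS factors as in \cite{bartlett1937} and \cite{bt2011}, and its last step is analyzed along the lines of \cite{lounici2011} and \cite{source}.

\paragraph*{Notation}
Put $[m]=\{1,\dots,m\}$ and $a\vee b=\max(a,b)$. We write $|\cdot|_q$ for the $\ell_q$ norm of a vector or sequence and $\mathbf e_j$ for a coordinate vector. For matrices, $A^*$ is the conjugate transpose, $\|A\|_\op$ the operator norm, $\sigma_k(A)$ the $k$th largest singular value, and $\preceq$ the semidefinite order. For random variables, $\|g\|^2=\E g^2$, while $\langle g,h\rangle_{NT}=(NT)^{-1}\sum_{i,t}g_{i,t}h_{i,t}$ and $\|g\|_{NT}^2=\langle g,g\rangle_{NT}$ are panel averages. For random vectors, $\hat\Sigma(g,h)=(NT)^{-1}\sum_{i,t}g_{i,t}h_{i,t}^\top$. Finally,
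\[
\cL_m(d):=d\log(1+m/d),\qquad d>0.
\]
This function increases in $d$, is at most $m$, and satisfies $\cL_m(ad)\le a\cL_m(d)$ for $a\ge1$.

\section{MIDAS Panel Regressions and the Kalman Filter}
Let $(\xi_j)_{j\in\Z}$ be a centered, covariance stationary process in $\R^D$ that collects all high-frequency variables, latent or not. Its first $K$ coordinates $x_j=(x_{j,1},\dots,x_{j,K})^\top$ are observed in the window $j\in[m]$. Its $2\pi$-periodic spectral density $S$ is normalized by $\E\xi_j\xi_l^\top=\frac1{2\pi}\int_{-\pi}^\pi e^{\ii(j-l)\omega}S(\omega)\,d\omega$.

Fix an integer $M\ge1$. A finite sum $\sum_ja_j^\top\xi_j$ is \emph{admissible} if $j\mapsto a_j$ is a polynomial of degree at most $M$ on $[m]$. The coefficients outside the window are unrestricted. Any future value or average of an observed or latent variable is admissible, and so is its average over the window. We forecast an admissible target $y$ from the window and, optionally, from finitely many admissible controls.

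\subsection{MIDAS}
A dictionary is a matrix $W\in\R^{m\times L}$. It turns covariate $k$ into $X_k:=W^\top(x_{1,k},\dots,x_{m,k})^\top\in\R^L$. Let $V(W)$ be the mean squared error of the best linear predictor of $y$ from $X_1,\dots,X_K$ and the controls. The benchmark $V_*:=V(I_m)$ uses every observation in the window. In a state-space model, it is the error of the Kalman filter run on the same information with the true parameters.

Our dictionary is as follows. For each \emph{scale} $\ell=1,2,4,\dots$, split the set
\[
\{j\in[m]:\ \ell\le\min(j,m+1-j)<2\ell\}
\]
into its parts with $j\le m/2$ and $j>m/2$. The nonempty parts are intervals, called \emph{blocks}, and they partition $[m]$. Let the columns of $W_d$ be a basis of the functions that are polynomials of degree less than $d$ on each block. For $d<m$, the blocks with $\ell\le d$ contain at most $4d$ points, and there are at most $2+2\log_2(m/d)$ other blocks. Since also $L\le m$, the dictionary $W_d$ has size
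\begin{equation}\label{eq:size}
L\le12\,\cL_m(d).
\end{equation}

\begin{assumption}\label{as:reg}
The process $\xi$ is \emph{$M$-regular}: $S$ is infinitely differentiable outside $2\pi\Z$, and for all $0<|\omega|\le\pi$ and $k\ge1$,
\[
S(-\omega)\preceq MS(\omega)\qquad\text{and}\qquad \pm|\omega|^kS^{(k)}(\omega)\preceq M^kk!\,S(\omega).
\]
\end{assumption}

Assumption~\ref{as:reg} asks that $S$ be analytic in $\log|\omega|$ relative to its own size. It is preserved, \emph{with the same $M$}, by stacking uncorrelated processes, by real linear maps, and by mixtures of spectral densities. Hence a factor model with uncorrelated $M$-regular factor and idiosyncratic processes is $M$-regular, whatever the loadings and dimensions.

By Lemma~\ref{lem:var}, a stable VAR(1) is regular with $M$ determined by the total variation of its standardized impulse responses. One absolute constant therefore covers all AR(1) processes with coefficient in $[0,1)$, all linear combinations of uncorrelated ones, and the long-memory aggregates of \cite{granger1980}. A given stable multivariate Ornstein--Uhlenbeck process with nonsingular noise is covered by one $M$ at all sampling intervals below one. On the other hand, $M$ is large when there are sharp cycles at nonzero frequencies, and it can grow with $K$ when covariates load on lagged factors. Some restriction is needed, since general Kalman weights require order $m$ fixed filters; see \cite{slip}.

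\begin{theorem}\label{thm:dict}
There are a constant $C_M$ depending only on $M$ and an absolute constant $M_0$ such that, for all $m\ge1$:
\begin{itemize}
\item[(i)] Under Assumption~\ref{as:reg}, for all $\tau\in(0,1/2]$ and $d\ge C_M\log(1/\tau)$,
\[
V(W_d)\le(1+\tau)V_*.
\]
\item[(ii)] Let $0<\tau\le e^{-10}$. If $W\in\R^{m\times L}$ satisfies $V(W)\le(1+\tau)V_*$ for every $M_0$-regular process with $D=2$, $K=1$, $y=\xi_{m+1,2}$, and no controls, then
\[
L\ge\cL_m(\log(1/\tau))/180.
\]
\item[(iii)] Let $W$ span the polynomials of degree less than $L$, where $2(L+1)^2\le m$. If $x$ is an AR(1) process with coefficient $e^{-1/m}$, $y$ is the average of $x_{m+1},\dots,x_{2m}$, and there are no controls, then
\[
V(W)\ge\left(1+\frac1{120(L+1)^2}\right)V_*.
\]
\end{itemize}
\end{theorem}

Parts (i) and (ii), with Equation~\eqref{eq:size}, show that for each $M\ge M_0$ the optimal dictionary size is of order $\cL_m(\log(1/\tau))$. Part (iii) shows that global polynomials need at least order $\min(\tau^{-1/2},\sqrt m)$ terms. All proofs are in the Appendix.

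\begin{remark}
Ragged edges and lagged low-frequency outcomes are handled by cutting time into $P$ windows at the release dates and period boundaries. Apply part (i) to one window at a time, with the data retained from the other windows as controls. The total loss is at most a factor $(1+\tau)^P$.
\end{remark}

\subsection{Factor-Augmented Group LASSO}
For every unit $i\in[N]$ and period $t\in[T]$, we now observe a copy of $(y,x_1,\dots,x_m)$. The copies may be dependent, and there are no controls. As in \cite{source}, the covariates follow a high-frequency factor model, and the target has a dense and a sparse part:
\begin{equation}\label{eq:model}
x_{j,k}=b_k^\top f_j+u_{j,k},\qquad f_j\in\R^{K_f},\qquad y=y^f+y^u.
\end{equation}
Let $\cK_1,\cK_2,\cK_3$ be a fixed partition of $[K]$, and compute $X_k$ with the dictionary $W_d$. The estimator has three steps.

First, for $a=1,2,3$, take the $K_f$ leading orthonormal eigenvectors of the pooled second moment matrix of $(x_{m,k})_{k\in\cK_a}$. Denote the rows of the resulting matrix by $\hat o_k^\top$, and put $F^{(a)}=\sum_{k\in\cK_a}\hat o_k\otimes X_k\in\R^{K_fL}$.

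Second, for each $k$, let $a<b$ be the two indices with $k\notin\cK_a\cup\cK_b$. Put
\[
\hat B_k=\hat\Sigma(X_k,F^{(b)})\hat\Sigma(F^{(1)},F^{(b)})^{-1},
\]
and let $\hat\Psi_k$ be the symmetric part of
\begin{equation}\label{eq:psi}
\hat\Sigma(X_k,X_k)-\hat\Sigma(X_k,F^{(b)})\hat\Sigma(F^{(a)},F^{(b)})^{-1}\hat\Sigma(F^{(a)},X_k).
\end{equation}
The GLS factors are $\hat F=\sum_k\hat B_k^\top\hat\Psi_k^{-1}X_k$.

Third, solve
\begin{equation}\label{eq:est}
(\hat\delta,\hat\gamma)\in\argmin_{\delta,\gamma}\Big\|y-\sum_k\delta_k^\top X_k-\gamma^\top\hat F\Big\|_{NT}^2+2\lambda\sum_k(\delta_k^\top\hat\Psi_k\delta_k)^{1/2}.
\end{equation}
The forecast is $\hat y=\sum_k\hat\delta_k^\top X_k+\hat\gamma^\top\hat F$. We set $\hat y=0$ if an inverse fails to exist or some $\hat\Psi_k$ is not positive definite. The \emph{regret} of a forecast is
\[
\mathcal R(\hat y):=\|y-\hat y\|^2-V_*,
\]
where the expectation is over a new, independent copy of $(y,x_1,\dots,x_m)$, with the sample held fixed.

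\begin{assumption}\label{as:factor}
For some $\kappa\in(0,1]$, $\sigma>0$, and integer $s\ge1$:
\begin{itemize}
\item[(i)] $(f_j,u_j)$ is a subvector of an $M$-regular process for which $y$ is admissible, and $\|y\|\le\sigma$;
\item[(ii)] the $K$ idiosyncratic processes are mutually uncorrelated, and $\Cov(y^u,u_{j,k})=0$ for all $j\in[m]$ and all $k$ outside an unknown set $\cA$ with at most $s$ elements;
\item[(iii)] there is a nonzero scalar spectral density $S_0$ such that the spectral densities of $u_{\cdot,k}$ and $f$ satisfy $\kappa S_0\le S_{u,k}\le S_0/\kappa$ and $S_f\succeq\kappa S_0I$;
\item[(iv)] $|b_k|_2\le1/\kappa$ for all $k$, and $\sum_{k\in\cK_a}b_kb_k^\top\succeq\kappa KI$ for $a=1,2,3$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:dep}
The copies $Y^f_{i,t}$ of $(y^f,f_1,\dots,f_m)$ and the copies $Y^u_{i,t}$ of $(y^u,u_1,\dots,u_m)$ form two independent, centered Gaussian arrays. There are $n_f,n_u\in[1,NT]$ such that, for every vector $v$, the covariance matrix of $(v^\top Y^f_{i,t})_{i,t}$ has operator norm at most $(NT/n_f)\Var(v^\top Y^f_{1,1})$, and likewise for $Y^u$ with $n_u$. Put $n:=(1/n_f+s/n_u)^{-1}$.
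\end{assumption}

\begin{assumption}\label{as:tuning}
$d\ge C_M\log(2+n)$ and $\lambda=C_\lambda\sigma\sqrt{(L+\log(K/\epsilon))/n_u}$, where $\epsilon\in(0,1)$ and $C_\lambda$ is a sufficiently large constant depending only on $(\kappa,K_f)$.
\end{assumption}

Assumption~\ref{as:factor} describes an exact factor model with unknown, nonparametric dynamics. The idiosyncratic spectra must be comparable to one another, but their common shape $S_0$ is unknown and the factors may be far more persistent. Assumption~\ref{as:dep} defines two effective sample sizes. The ratio $NT/n_f$ can be taken to be the largest sum of maximal correlations between one cell $Y^f_{i,t}$ and all cells, and likewise for $n_u$. Thus $n_u\asymp NT$ under weak idiosyncratic dependence, while $n_f\asymp T$ when the factors are common to all units and weakly dependent over time. Assumption~\ref{as:tuning} does not require knowledge of $s$, since one may take $d=\lceil C_M\log(2+NT)\rceil$.

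\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:factor}, \ref{as:dep}, and~\ref{as:tuning}, there are $c,C>0$ depending only on $(\kappa,K_f,C_\lambda)$ with the following property. If $s\le cK$ and
\[
r_n^2:=\frac{L+\log(1/\epsilon)}{n}+\frac{s\log K}{n_u}\le c,
\]
then $\mathcal R(\hat y)\le C\sigma^2r_n^2$ with probability at least $1-\epsilon$.
\end{theorem}

The next bound applies to every forecasting method, including nonlinear MIDAS and estimated state-space models.

\begin{theorem}\label{thm:lower}
Let $M\ge M_0$, and fix any loadings satisfying Assumption~\ref{as:factor} (iv). There is $c>0$ depending only on $\kappa$ with the following property. Suppose that $n\ge3$, $s\le cK$, $s\log(K/s)\le n_u$, and $\log m\le n^{1/4}$. Then for every forecast $\tilde y$ that is a measurable function of the sample and the new window, some model satisfying Assumptions~\ref{as:factor} and~\ref{as:dep} gives, with probability at least $1/2$,
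\[
\mathcal R(\tilde y)\ge c\sigma^2\left(\frac{\cL_m(\log n)}{n}+\frac{s\log(K/s)}{n_u}\right).
\]
\end{theorem}

Equation~\eqref{eq:size} and the two theorems immediately give the rate.

\begin{corollary}\label{cor:rate}
Fix $M\ge M_0$, $\kappa$, $K_f$, and $\epsilon<1/2$. Under the conditions of Theorems~\ref{thm:upper} and~\ref{thm:lower}, with $s\le\sqrt K$ and $d\asymp\log n$, the minimax regret in probability is of order
\[
\sigma^2\left\{\left(\frac1{n_f}+\frac s{n_u}\right)\log n\,\log\left(1+\frac m{\log n}\right)+\frac{s\log K}{n_u}\right\},
\]
and the estimator in Equation~\eqref{eq:est} attains it.
\end{corollary}

\begin{remark}
The rate of \cite{source} is derived for fixed $L$ under a restricted eigenvalue condition. It also requires that the squared approximation error and the reciprocal of the number of covariates be dominated by the rate. Theorem~\ref{thm:upper} needs none of these conditions, but it assumes Gaussian data and an exact factor model; Theorem~\ref{thm:dict} assumes neither. The criteria also differ. They bound the in-sample distance to a signal containing the latent factors, whereas we compete out of sample with the best forecast based on observables. Against this benchmark, GLS factors leave no term of order $1/K$.
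\end{remark}

\begin{remark}
We have $\cL_m(\log n)\asymp m$ if and only if $m=O(\log n)$. Unrestricted MIDAS therefore uses the right order of parameters exactly when the frequency mismatch is at most logarithmic in the sample size, in line with the simulations of \cite{fms2015}. For a polynomial dictionary, Theorem~\ref{thm:dict} (iii) shows that an approximation error of order $L/n$ forces $L/n$ to be at least of order $\min(n^{-2/3},\sqrt m/n)$. With $W_d$, it is $\cL_m(\log n)/n$.
\end{remark}

\newpage
\appendix
\begin{center}\Large\bfseries APPENDIX\end{center}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{\thesection.\arabic{theorem}}

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:dict} (i)}
In this subsection, $c,C>0$ depend only on $M$. For a sequence $g$, write $\hat g(\omega)=\sum_jg_je^{-\ii j\omega}$, $(\nabla g)_j=g_j-g_{j-1}$, and $(\partial g)_j=g_j-g_{j+1}$. The operator $\partial$ is the adjoint of $\nabla$ and has symbol $\nu(\omega)=1-e^{\ii\omega}$. An integral without limits stands for $\frac1{2\pi}\int_{-\pi}^\pi d\omega$.

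We may assume that $S(\omega)$ is positive definite for all $0<|\omega|\le\pi$. Indeed, $S+tI$ is $M$-regular, and its values of $V(W_d)$ and $V_*$ decrease to those of $S$ as $t\downarrow0$, because they are infima of functions that are affine and nondecreasing in $t$.

Let $\Xi=(I_K,0)^\top\in\R^{D\times K}$, so that $x_j=\Xi^\top\xi_j$. Write the optimal forecast error as
\[
\eta=y_0-\sum_{j\in[m]}w_j^\top x_j=\sum_j\alpha_j^\top\xi_j,
\]
where $y_0$, the target minus the fitted contribution of the controls, is admissible. Then $V_*=\int\hat\alpha^*S\hat\alpha$. Put $q=M+1$. We use two properties of $\alpha$:
\begin{itemize}
\item[(P1)] $\int\hat g^*S\hat\alpha=0$ for every $g$ supported on $[m]$ with values in the complex range of $\Xi$. These are the normal equations.
\item[(P2)] $(\nabla^q\alpha)_j$ lies in the range of $\Xi$ for $q<j\le m$. This holds because $y_0$ is admissible.
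\end{itemize}
Let $d\ge16q$ and $p=d-q$. For a block $I$ of scale $\ell>d$, define
\[
Z=S(1/\ell)^{1/2},\qquad\Lambda_I(\omega)=(\ell|\omega|)\vee(\ell|\omega|)^{-1},\qquad\mathcal E_I^2=\int\Lambda_I^{-1}\hat\alpha^*S\hat\alpha.
\]
The block has at most $\ell$ points and lies at distance at least $\ell$ from $\Z\setminus[m]$. Measuring each block in its own metric $Z$ is what removes dimensions and condition numbers from the bounds.

\begin{lemma}\label{lem:symbol}
Let $P=\Xi(\Xi^\top S\Xi)^{-1}\Xi^\top$. Under Assumption~\ref{as:reg}:
\begin{itemize}
\item[(i)] for every square summable $G$ and either choice of sign,
\[
\int\Lambda_I|\nu|^{2q}\hat G^*S^{\pm1}\hat G\le C\left(\ell^{2q}|Z^{\pm1}\partial^{2q}G|_2^2+\ell^{-2q}|Z^{\pm1}G|_2^2\right);
\]
\item[(ii)] $S$ and $P$ extend holomorphically to a neighborhood of the points $\zeta=\omega+\ii t$ with $0<|\omega|\le\pi$ and $|t|\le|\omega|/(4M)$, they take equal values at $\pm\pi+\ii t$, and
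\[
\|ZP(\zeta)Z\|_\op\vee\|Z^{-1}(I_D-S(\zeta)P(\zeta))Z\|_\op\le3M\Lambda_I(\omega)^M.
\]
\end{itemize}
\end{lemma}
\begin{proof}
By Assumption~\ref{as:reg} with $k=1$, the function $\log(v^*S(\omega)v)$ is $M$-Lipschitz in $\log|\omega|$ on each side of the origin. The inequality $S(-\omega)\preceq MS(\omega)$ connects the two sides. Hence
\begin{equation}\label{eq:doubling}
S(\omega)^{\pm1}\preceq M\Lambda_I(\omega)^MZ^{\pm2}.
\end{equation}
Since $|\nu|\asymp|\omega|$ and $M+1\le2q$, we have $\Lambda_I^{M+1}|\nu|^{2q}\le C(\ell^{2q}|\nu|^{4q}+\ell^{-2q})$. Parseval's identity gives (i).

The derivative bounds are locally uniform, so $S$ is real analytic outside $2\pi\Z$, and its Taylor series at $\omega$ has radius at least $|\omega|/M$. These series agree where their discs overlap, and those at $\pm\pi$ are translates of each other. For $|\zeta-\omega|\le|\omega|/(4M)$, the matrix $\tilde S=S(\omega)^{-1/2}S(\zeta)S(\omega)^{-1/2}$ satisfies
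\[
\|\tilde S-I_D\|_\op\le\sum_{k\ge1}4^{-k}=1/3.
\]
Let the columns of $O$ be an orthonormal basis of the range of $S(\omega)^{1/2}\Xi$. Then $O^*\tilde SO$ is invertible, so $P(\zeta)$ is defined, and
\[
\tilde P:=S(\omega)^{1/2}P(\zeta)S(\omega)^{1/2}=O(O^*\tilde SO)^{-1}O^*
\]
has norm at most $3/2$. Moreover, $S(\omega)^{-1/2}(I_D-S(\zeta)P(\zeta))S(\omega)^{1/2}=I_D-\tilde S\tilde P$ has norm at most $3$. Equation~\eqref{eq:doubling} now gives (ii).
\end{proof}

The next lemma is the main step. It shows that the optimal weights are nearly polynomial on each block.

\begin{lemma}\label{lem:interior}
Let $\varphi$ be a real sequence supported on $I$ and orthogonal to all polynomials of degree less than $p$. Then
\[
\Big|Z\sum_j\varphi_j(\nabla^q\alpha)_j\Big|_2\le Ce^{-cd}|\varphi|_1\ell^{-q-1/2}\mathcal E_I.
\]
\end{lemma}
\begin{proof}
Fix a unit vector $v\in\mathbb C^D$, and define sequences $\Phi^\pm$ by
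\[
\hat\Phi^+=\hat\varphi\,PZv,\qquad\hat\Phi^-=\hat\varphi\,(I_D-SP)Zv.
\]
Both transforms are bounded by Lemma~\ref{lem:symbol} (ii), since $\hat\varphi$ has a zero of order at least $p>M$ at the origin. The sequence $\Phi^+$ takes values in the range of $\Xi$, while $\Xi^\top\Phi^-=0$. Since $\hat\varphi Zv=S\hat\Phi^++\hat\Phi^-$,
\begin{equation}\label{eq:split}
v^*Z\sum_j\varphi_j(\nabla^q\alpha)_j=\int(\nu^q\hat\Phi^+)^*S\hat\alpha+\int(\nu^q\hat\Phi^-)^*\hat\alpha.
\end{equation}

\medskip\noindent\emph{Step 1: only the tails of $\Phi^\pm$ contribute.} Take $\theta:\Z\to[0,1]$ equal to one within distance $\ell/4$ of $I$, equal to zero beyond distance $\ell/2$, and with $|\partial^a\theta|\le C\ell^{-a}$ for $a\le2q$. Note that $2q\le\ell/8$. The sequence $\partial^q(\theta\Phi^+)$ is supported on $[m]$, so (P1) applies to it. By (P2), $\sum_j\theta_j(\Phi_j^-)^*(\nabla^q\alpha)_j=0$. We may therefore replace $\Phi^\pm$ by $G^\pm=(1-\theta)\Phi^\pm$ in Equation~\eqref{eq:split}. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:symbol} (i), the modulus of that expression is at most
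\begin{equation}\label{eq:cs}
C\mathcal E_I\sum_\pm\left(\ell^q|Z^{\pm1}\partial^{2q}G^\pm|_2+\ell^{-q}|Z^{\pm1}G^\pm|_2\right).
\end{equation}

\medskip\noindent\emph{Step 2: the tails are small.} Let $0\le a\le2q$, and let $t\in\Z$ be at distance $h\ge\ell/8$ from $I$. In the inversion formula $(\partial^a\Phi^\pm)_t=\int e^{\ii t\omega}\nu^a\hat\Phi^\pm$, move the contour to $\zeta=\omega+\ii|\omega|/(4M)$ if $t$ is to the right of $I$, and to its conjugate otherwise. This is allowed by Lemma~\ref{lem:symbol} (ii): the integrand vanishes at the origin, and the vertical segments at $\pm\pi$ cancel.

On the new contour, $|\zeta|\le2|\omega|$, $|\nu(\zeta)|\le C|\omega|$, and $|e^{\ii(t-j)\zeta}|\le e^{-h|\omega|/(4M)}$ for all real $j$ in the convex hull of $I$. Taylor's formula in $j$ and the vanishing moments of $\varphi$ give
\[
|e^{\ii t\zeta}\hat\varphi(\zeta)|=\Big|\sum_j\varphi_je^{\ii(t-j)\zeta}\Big|\le|\varphi|_1\min\{1,(2e\ell|\omega|/p)^p\}\,e^{-h|\omega|/(4M)}.
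\]
Substitute $z=\ell|\omega|$ and use $e^{-hz/(4M\ell)}\le e^{-z/(64M)}\,8M\ell/(hz)$. Then
\[
|Z^{\pm1}(\partial^a\Phi^\pm)_t|_2\le\frac{C|\varphi|_1}{\ell^ah}\int_0^\infty z^{a-1}(z\vee z^{-1})^M\min\{1,(2ez/p)^p\}\,e^{-z/(64M)}\,dz.
\]
The last integral is at most $Ce^{-cd}$. For $z\le p/(4e)$, this follows from $(2ez/p)^p\le2^{q-p}(2ez)^q$, and for larger $z$ it follows from the exponential factor.

The discrete Leibniz rule for $\partial^aG^\pm$ involves differences of $\Phi^\pm$ only at such points $t$. Since $\sum_{h\ge\ell/8}h^{-2}\le C/\ell$, we obtain
\[
|Z^{\pm1}\partial^aG^\pm|_2\le Ce^{-cd}|\varphi|_1\ell^{-a-1/2},\qquad0\le a\le2q.
\]
Insert this in Equation~\eqref{eq:cs} and take the supremum over $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dict} (i)]
Fix a block $I$ of scale $\ell>d$, and let $\Pi$ be the orthogonal projection of $\R^I$ onto the polynomials of degree less than $p$. Let $g=\nabla^q\alpha-\Pi\nabla^q\alpha$ on $I$, with $\Pi$ acting on each coordinate, and $g=0$ elsewhere. Apply Lemma~\ref{lem:interior} to $\varphi^{(j)}=\mathbf e_j-\Pi\mathbf e_j$ for $j\in I$. Since $|\varphi^{(j)}|_1\le1+\sqrt\ell\,|\Pi\mathbf e_j|_2$, we have $\sum_j|\varphi^{(j)}|_1^2\le2\ell(1+p)$. After decreasing $c$, this gives
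\[
|Zg|_2^2\le Ce^{-cd}\ell^{-2q}\mathcal E_I^2.
\]
Let $G$ be the $2q$-fold partial sum of $g$. Because $g$ has $p\ge2q$ vanishing moments, all its partial sums up to order $2q$ are supported on $I$. In particular, $R_I:=\nabla^qG$ is supported on $I$, $|ZG|_2\le\ell^{2q}|Zg|_2$, and $|Z\partial^{2q}G|_2=|Zg|_2$. Lemma~\ref{lem:symbol} (i) yields
\begin{equation}\label{eq:piece}
\int\Lambda_I\hat R_I^*S\hat R_I\le C\ell^{2q}|Zg|_2^2\le Ce^{-cd}\mathcal E_I^2.
\end{equation}
The sequence $R_I$ is real and, by (P2), takes values in the range of $\Xi$. On $I$ we have $\nabla^q(\alpha-R_I)=\Pi\nabla^q\alpha$, so $\alpha-R_I$ is a polynomial of degree less than $p+q=d$ there.

Let $R=\sum_IR_I$, where the sum is over the blocks of scale $\ell>d$. The coefficients of $y_0$ on $[m]$ are $\alpha+\Xi w$, a polynomial of degree at most $M<d$. Hence $w+\Xi^\top R$ is a polynomial of degree less than $d$ on each of these blocks. The same is trivially true on the other blocks, which have at most $d$ points. Thus $\eta-\sum_jR_j^\top\xi_j$ is the error of a predictor based on $W_d$, and (P1) gives
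\[
V(W_d)\le V_*+\int\hat R^*S\hat R.
\]
Each dyadic scale occurs at most twice, so $\sum_I\Lambda_I^{-1}\le8$ pointwise. By the Cauchy--Schwarz inequality and Equation~\eqref{eq:piece},
\[
\int\hat R^*S\hat R\le8\sum_I\int\Lambda_I\hat R_I^*S\hat R_I\le Ce^{-cd}\sum_I\mathcal E_I^2\le8Ce^{-cd}V_*.
\]
It remains to choose $C_M$ so large that $d\ge C_M\log(1/\tau)$ implies $d\ge16q$ and $8Ce^{-cd}\le\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dict} (ii) and (iii)}
\begin{lemma}\label{lem:var}
Let $\xi_j=A\xi_{j-1}+e_j$ be a stable VAR with $\Var(e_j)=I$ and $\sum_{j\ge1}\|A^j-A^{j-1}\|_\op\le\beta$. Then $\xi$ is $M$-regular for every $M\ge4\pi^2(1+\beta)^2$.
\end{lemma}
\begin{proof}
We have $S=GG^*$ with $G(\zeta)=(e^{\ii\zeta}I-A)^{-1}$. Summation by parts gives $|1-e^{\ii\omega}|\,\|G(\omega)\|_\op\le1+\beta$. Hence $\|G(\omega)\|_\op\le b/|\omega|$ with $b=\pi(1+\beta)/2$. The matrix
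\[
G(\omega)^{-1}G(-\omega)=I+(e^{\ii\omega}-e^{-\ii\omega})G(-\omega)
\]
has norm at most $1+2b$, so $S(-\omega)\preceq9b^2S(\omega)$. For $|\zeta-\omega|\le|\omega|/(4b)$, the matrix
\[
G(\omega)^{-1}G(\zeta)=\left(I+(e^{\ii\zeta}-e^{\ii\omega})G(\omega)\right)^{-1}
\]
has norm at most $2$. Cauchy's estimate for the holomorphic extension $G(\zeta)G(\bar\zeta)^*$ then gives $\pm|\omega|^kS^{(k)}(\omega)\preceq4(4b)^kk!\,S(\omega)$. So $M\ge16b^2$ suffices.
\end{proof}

Let $M_0=\lceil100\pi^2\rceil$, which corresponds to $\beta=4$. For $\rho\in[0,1)$, let $g_\rho=(\sqrt{1-\rho^2}\,\rho^{m-j})_{j\in[m]}$, so that $g_0=\mathbf e_m$. Let $\mathcal C\subset\R^m$ be the convex hull of all $\pm g_\rho$.

\begin{lemma}\label{lem:koyck}
\begin{itemize}
\item[(i)] For every $w\in\mathcal C$, there is an $M_0$-regular bivariate Gaussian process $(x_j,z_j)$ such that $x$ is standard white noise and $z_{m+1}-\sum_{j\in[m]}w_jx_j$ is $N(0,2)$ and independent of $x_1,\dots,x_m$.
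\item[(ii)] For every real $d\ge1$, there are $L_0=\lceil\cL_m(d)/9\rceil$ vectors $g_\rho$ whose Gram matrix has all eigenvalues at least $5e^{-10d}$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Proof of (i).} Let $\tilde z_j=\rho\tilde z_{j-1}+x_{j-1}+e_j$, where $x$ and $e$ are independent standard white noises. Then $(x,\tilde z)$ is a VAR with $A^j=\rho^{j-1}A$ and
\[
\sum_{j\ge1}\|A^j-A^{j-1}\|_\op=\|A-I\|_\op+\|A\|_\op<4.
\]
It is $M_0$-regular by Lemma~\ref{lem:var}. The process $z=\pm\sqrt{1-\rho^2}\,\tilde z$ has variance $2$, and $(\Cov(z_{m+1},x_j))_{j\in[m]}=\pm g_\rho$. A convex combination of these spectral densities keeps $x$ white and $\Var(z_j)=2$, and it produces any covariance vector $w\in\mathcal C$. The residual variance is then $2-|w|_2^2$. Add to $z$ an independent white noise of variance $|w|_2^2$.

\medskip\noindent\emph{Proof of (ii).} Suppose first that $m\ge9d$. For integers $0\le l\le d\log(m/(3d))$, put $a_l=e^{-l/d}$ and $\rho_l=(1-a_l)/(1+a_l)$. There are at least $d\log(m/(3d))\ge\cL_m(d)/9$ of them. Their Gram matrix is $\Gamma-Q\Gamma Q$, where
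\[
\Gamma_{l,l'}=\frac{2\sqrt{a_la_{l'}}}{a_l+a_{l'}}=\sech\left(\frac{l-l'}{2d}\right),\qquad Q=\mathrm{diag}(\rho_l^m),\qquad\rho_l^m\le e^{-2a_lm}\le e^{-6d}.
\]
By Poisson summation, the Toeplitz matrix $\Gamma$ has symbol
\[
2\pi d\sum_{k\in\Z}\sech(\pi d(\omega+2\pi k))\ge2\pi d\,e^{-\pi^2d},\qquad|\omega|\le\pi.
\]
Also $\|\Gamma\|_\op\le\sum_{k\in\Z}\sech(k/(2d))\le1+2\pi d$. The smallest eigenvalue of the Gram matrix is therefore at least $2\pi de^{-10d}-(1+2\pi d)e^{-12d}\ge5e^{-10d}$.

If $9\le m<9d$, use this construction with $m/9$ in place of $d$. It gives at least $m/9\ge\cL_m(d)/9$ vectors. If $m<9$, use $g_0$ alone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dict} (ii)]
Apply Lemma~\ref{lem:koyck} (ii) with $d=\log(1/\tau)/10$. By the Eckart--Young theorem, the squared distances of the $L_0$ vectors from the range of $W$ sum to at least $5\tau(L_0-L)$. If $L\le L_0/2$, one of them is at least $5\tau/2$. For the corresponding process in Lemma~\ref{lem:koyck} (i), $V_*=2$ and $V(W)\ge2+5\tau/2>(1+\tau)V_*$. Hence $L>L_0/2\ge\cL_m(\log(1/\tau))/180$.
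\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dict} (iii)]
Let $\rho=e^{-1/m}$ and $\Var(x_j)=1$, so that $V_*\le1$. The optimal forecast is $\bar\rho x_m$ with $\bar\rho\ge1/e$. For polynomial weights $w$, put
\[
a=\bar\rho\mathbf e_m-w,\qquad\pi_l=\bar\rho-\sum_{j=l}^mw_j,\qquad\psi_l=\sum_{j=l}^m\rho^{j-l}a_j.
\]
For $l\le m$, we have $\pi_l=\psi_l+(1-\rho)\sum_{l<j\le m}\psi_j$. Since $m(1-\rho)\le1$, this gives $\sum_{l\le m}\pi_l^2\le4\sum_{l\le m}\psi_l^2$. The number $\psi_l$ is the coefficient of the $l$th innovation in $\sum_ja_jx_j$, so the excess mean squared error is
\[
\Var\Big(\sum_ja_jx_j\Big)\ge(1-\rho^2)\sum_{l\le m}\psi_l^2\ge\frac1{8m}\sum_{l\le m}\pi_l^2.
\]
On $[m+1]$, the function $l\mapsto\pi_l$ is a polynomial of degree at most $L$ with $\pi_{m+1}=\bar\rho$. The orthonormal discrete Chebyshev polynomial of degree $k$ on $[m+1]$ has squared endpoint value $\frac{2k+1}{m+1}\prod_{j=1}^k\frac{m+1-j}{m+1+j}$; see \cite{szego1975}, Section 2.8. The Cauchy--Schwarz inequality gives $\bar\rho^2\le\frac{(L+1)^2}{m+1}\sum_{l\le m+1}\pi_l^2$. Hence $\sum_{l\le m}\pi_l^2\ge\bar\rho^2m/(2(L+1)^2)$, and the claim follows from $16e^2<120$.
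\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
In this subsection, constants depend only on $(\kappa,K_f)$ and, once $\lambda$ enters, on $C_\lambda$. The symbol $O(\cdot)$ is a bound in operator norm that is uniform in $k$. Population moments of linear combinations with estimated coefficients are computed with the coefficients held fixed. The forecast $\hat y$ is unchanged if we rescale $x$, change the basis of the dictionary, or multiply $F^{(a)}$ or $\hat F$ by an invertible matrix. We use these freedoms below.

Normalize so that a process with spectral density $S_0$ has variance one and its aggregate by $W_d$ has covariance $I_L$. Equation~\eqref{eq:model} becomes
\[
X_k=B_kF+U_k,\qquad B_k=b_k^\top\otimes I_L.
\]
Here $F,U_1,\dots,U_K$ are independent, $\Sigma_F:=\Var(F)\succeq\kappa I$, and $\Psi_k:=\Var(U_k)$ has eigenvalues in $[\kappa,1/\kappa]$. Let $g^*=\E[y|X_1,\dots,X_K]$, and split $\eta=y-g^*$ into linear functions $\eta^f$ of $Y^f$ and $\eta^u$ of $Y^u$. Both have norm at most $\sigma$.

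Let $\mathcal F$ be the span of $\eta^f$ and the coordinates of $F$. Let $\mathcal U_l$ be the union, over sets of at most $l$ indices $k$, of the span of $\eta^u$ and the coordinates of those $U_k$. Put $\D(g,h)=\langle g,h\rangle_{NT}-\E gh$ and
\[
r_f=\sqrt{\frac{L+\log(1/\epsilon)}{n_f}},\qquad r_u=\sqrt{\frac{L+\log(K/\epsilon)}{n_u}},\qquad r=r_f+\sqrt s\,r_u,\qquad l_*=\lceil r^2/r_u^2\rceil.
\]
Then $r^2\le2r_n^2$ and $l_*r_u^2\le2r^2$. By the conditions of the theorem, $r$, $s/K$, and $1/K$ can be taken below any fixed constant.

\begin{lemma}\label{lem:conc}
With probability at least $1-\epsilon$, for both $l\in\{1,l_*\}$,
\[
\begin{aligned}
|\D(g,h)|&\le Cr_f\|g\|\|h\| &&\text{for all }g,h\in\mathcal F,\\
|\D(g,h)|&\le C\sqrt l\,r_u\|g\|\|h\| &&\text{for all }g\in\mathcal F\cup\mathcal U_l,\ h\in\mathcal U_l.
\end{aligned}
\]
\end{lemma}
\begin{proof}
Let $g$ be a linear function of $Y^u$ with $\|g\|=1$. By Assumption~\ref{as:dep}, $\|g\|_{NT}^2$ is a weighted sum of independent $\chi_1^2$ variables, with weights in $[0,1/n_u]$ that sum to one. By \cite{lm2000}, Lemma 1,
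\[
\Pr\left(|\D(g,g)|>2\sqrt{z/n_u}+2z/n_u\right)\le2e^{-z}.
\]
A $k$-dimensional unit sphere has a $1/4$-net with at most $9^k$ points. The norm of a bilinear form is at most twice its maximum over such nets, and the diagonal suffices for a symmetric form; see \cite{vershynin2018}, Sections 4.2 and 4.4. Any two elements of $\mathcal U_l$ lie in one of at most $(K+1)^{2l}$ subspaces of dimension at most $2lL+1$. A union bound with $z=Cl(L+\log(K/\epsilon))$ settles the case $g,h\in\mathcal U_l$. The case $g,h\in\mathcal F$ is the same, with one subspace of dimension at most $K_fL+1$.

For $g\in\mathcal F$ and $h\in\mathcal U_l$, condition on the array $Y^f$. Then $\D(g,h)$ is centered Gaussian with variance at most $\|g\|_{NT}^2\|h\|^2/n_u$, and $\|g\|_{NT}\le C\|g\|$ when the first inequality of the lemma holds. A union bound over both nets completes the proof.
\end{proof}

We work on this event from now on. Let $J=\sum_kB_k^\top\Psi_k^{-1}B_k$, whose eigenvalues are of order $K$, and let $H_k=J^{-1}B_k^\top\Psi_k^{-1}=O(1/K)$. The population GLS factors are $F^*=\sum_kH_kX_k=F+\sum_kH_kU_k$.

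\begin{lemma}\label{lem:gls}
We have $\hat\Psi_k=\Psi_k+O(r_u)$. After multiplication by an invertible matrix, $\hat F=F+\sum_k\hat H_kU_k$ with $\hat H_k=H_k+O(r_u/K)$.
\end{lemma}
\begin{proof}
\emph{Step 1: principal components.} Fix $a$. Let $\mathbf x=\mathbf f\mathbf b^\top+\mathbf u$ be the $NT\times|\cK_a|$ data matrix of $(x_{m,k})_{k\in\cK_a}$ divided by $\sqrt{NT}$, and let $\hat O$ contain its $K_f$ leading right singular vectors. Since $\{m\}$ is a block, $u_{m,k}\in\mathcal U_1$ and the coordinates of $f_m$ are in $\mathcal F$. Lemma~\ref{lem:conc} gives
\[
\|\mathbf u\|_\op^2\le C(1+Kr_u),\qquad\sigma_{K_f}^2(\mathbf f\mathbf b^\top)\ge\kappa^2K/2.
\]
By Weyl's inequality, $\sigma_{K_f}(\mathbf x)>2\|\mathbf u\|_\op$. Let $Q$ project onto the orthogonal complement of the range of $\mathbf b$. Since $Q\mathbf x^\top=Q\mathbf u^\top$, we have $\|Q\hat O\|_\op\le1/2$, and hence $\sigma_{K_f}(\hat O^\top\mathbf b)\ge c\sqrt K$. Also $\sum_{k\in\cK_a}|\hat o_k|_2\le\sqrt{KK_f}$. After multiplying by $(\hat O^\top\mathbf b)^{-1}\otimes I_L$, we may therefore write
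\[
F^{(a)}=F+\sum_{k\in\cK_a}A_kU_k,\qquad\sum_{k\in\cK_a}\|A_k\|_\op\le C.
\]

\medskip\noindent\emph{Step 2: instrumental variables.} Let $g=\sum_kP_kU_k$ and $h=\sum_kQ_kU_k$, with possibly random matrices such that $\sum_k(\|P_k\|_\op+\|Q_k\|_\op)\le C$. By bilinearity and Lemma~\ref{lem:conc} with $l=1$,
\[
\hat\Sigma(g,h)=\sum_kP_k\Psi_kQ_k^\top+O(r_u),\qquad\hat\Sigma(g,F)\Sigma_F^{-1/2}=O(r_u).
\]
The vectors $F^{(a)}-F$ and $E_k^{(a)}:=X_k-B_kF^{(a)}$ have this form. They involve only the indices in $\cK_a$ and in $\{k\}\cup\cK_a$, respectively. Thus, for $a\ne b$ and $k\notin\cK_b$,
\[
\Sigma_F^{-1/2}\hat\Sigma(F^{(a)},F^{(b)})\Sigma_F^{-1/2}=I+O(r),\qquad\hat\Sigma(E_k^{(a)},F^{(b)})\Sigma_F^{-1/2}=O(r_u).
\]
The index $b$ used for $\hat B_k$ is not $1$, so
\[
\hat B_k-B_k=\hat\Sigma(E_k^{(1)},F^{(b)})\hat\Sigma(F^{(1)},F^{(b)})^{-1}=O(r_u).
\]
Expression~\eqref{eq:psi} is unchanged if $X_k$ is replaced by $E_k^{(a)}$ wherever it is a first argument and by $E_k^{(b)}$ wherever it is a second argument. These two vectors share only the term $U_k$. Hence $\hat\Psi_k=\Psi_k+O(r_u)$.

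Finally, $\hat J:=\sum_k\hat B_k^\top\hat\Psi_k^{-1}B_k=J+O(Kr_u)$ is invertible, and $\hat J^{-1}\hat F$ has the stated form with $\hat H_k=\hat J^{-1}\hat B_k^\top\hat\Psi_k^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: the best MIDAS forecast is sparse plus dense.} By Assumption~\ref{as:factor} (ii),
\[
\E[y|F,U_1,\dots,U_K]=\gamma_0^\top F+\sum_{k\in\cA}\delta_k^\top U_k,\qquad|\gamma_0|_2^2+\sum_{k\in\cA}|\delta_k|_2^2\le\sigma^2/\kappa.
\]
Substitute $U_k=X_k-B_kF$ and use $\E[F|X_1,\dots,X_K]=(\Sigma_F^{-1}+J)^{-1}JF^*$, where the matrix is $O(1)$. This gives
\[
g^*=\sum_{k\in\cA}\delta_k^\top X_k+\gamma^\top F^*,\qquad|\gamma|_2\le C\sigma\sqrt s.
\]
Let $g^\circ$ be the same expression with $\hat F$ in place of $F^*$. Then $g^\circ-g^*=\sum_k\gamma^\top(\hat H_k-H_k)U_k$. The triangle inequality and Lemmas~\ref{lem:conc} and~\ref{lem:gls} give
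\begin{equation}\label{eq:feasible}
\|g^\circ-g^*\|\vee\|g^\circ-g^*\|_{NT}\le C\sigma\sqrt s\,r_u\le C\sigma r.
\end{equation}

\medskip\noindent\emph{Step 2: the basic inequality.} Put $\delta_k=0$ for $k\notin\cA$, $v_k=\hat\delta_k-\delta_k$, $v_0=\hat\gamma-\gamma$, and
\[
\Delta:=\hat y-g^\circ=e_0^\top F+\sum_ke_k^\top U_k,\qquad e_0=v_0+\sum_kB_k^\top v_k,\qquad e_k=v_k+\hat H_k^\top v_0.
\]
All sums are over $k\in[K]$. Let $\Omega=\sum_k(v_k^\top\hat\Psi_kv_k)^{1/2}$, and let $\Omega_\cA$ be the same sum over $\cA$. Each term is of order $|v_k|_2$. Since $\|\Delta\|^2\ge\kappa(|e_0|_2^2+\sum_k|e_k|_2^2)$ and $\hat H_k=O(1/K)$,
\begin{equation}\label{eq:coef}
|v_0|_2+\sum_k|e_k|_2\le C(\|\Delta\|+\Omega),\qquad\Omega_\cA\le C\sqrt s\,\|\Delta\|+\frac{Cs}K|v_0|_2\le C\sqrt s\,\|\Delta\|+\frac\Omega8.
\end{equation}
The variable $\Delta$ is linear in $X_1,\dots,X_K$, so $\E\eta\Delta=0$. By Lemma~\ref{lem:conc} and Equation~\eqref{eq:coef}, for $C_\lambda$ large enough,
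\[
\langle\eta,\Delta\rangle_{NT}=\D(\eta,\Delta)\le C\sigma\Big(r\|\Delta\|+r_u\sum_k|e_k|_2\Big)\le C\sigma r\|\Delta\|+\frac{\lambda\Omega}4.
\]
The first-order conditions for Equation~\eqref{eq:est} and the convexity of the penalty imply
\[
\|\Delta\|_{NT}^2\le\langle\eta+g^*-g^\circ,\Delta\rangle_{NT}+\lambda(2\Omega_\cA-\Omega).
\]
Combining the last two displays with Equations~\eqref{eq:feasible} and~\eqref{eq:coef}, we get
\begin{equation}\label{eq:basic}
\|\Delta\|_{NT}^2+\lambda\Omega\le C\sigma r(\|\Delta\|+\sigma r).
\end{equation}

\medskip\noindent\emph{Step 3: from the sample to the population.} Equations~\eqref{eq:coef} and~\eqref{eq:basic} give $\sum_k|e_k|_2\le C\sqrt{l_*}(\|\Delta\|+\sigma r)$. Order the terms $e_k^\top U_k$ by decreasing norm, and add them in consecutive batches of $l_*$. This produces $\Delta_1,\Delta_2,\ldots\in\mathcal U_{l_*}$. Each term is no larger than the average term of the preceding batch, so
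\[
\sum_j\|\Delta_j\|\le\|\Delta\|+l_*^{-1/2}\sum_k\|e_k^\top U_k\|\le C(\|\Delta\|+\sigma r).
\]
Lemma~\ref{lem:conc} with $l=l_*$ gives $|\D(\Delta,\Delta)|\le Cr(\|\Delta\|+\sigma r)^2$. With Equation~\eqref{eq:basic},
\[
\|\Delta\|^2\le C\sigma r(\|\Delta\|+\sigma r)+Cr(\|\Delta\|+\sigma r)^2.
\]
As $r$ is small, $\|\Delta\|\le C\sigma r$.

Appending $x$ to the process in Assumption~\ref{as:factor} (i) is a linear map and preserves $M$-regularity. Theorem~\ref{thm:dict} (i) with $\tau=1/(2+n)$ therefore gives
\[
\mathcal R(\hat y)=\|\hat y-g^*\|^2+V(W_d)-V_*\le C\sigma^2r^2+\sigma^2/n\le C\sigma^2r_n^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
By scaling, take $\sigma^2=6$. Let all coordinates of $f$ and $u$ be independent standard Gaussian white noises. Choose $\cA$ with $|\cA|=s$ and vectors $w_0,(w_k)_{k\in\cA}$ in $\mathcal C$, and put $w_k=0$ for the other $k\in[K]$. Apply Lemma~\ref{lem:koyck} (i) independently to $f_{\cdot,1}$ and to each $u_{\cdot,k}$ with $k\in\cA$. This gives admissible variables
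\[
y^f=\sum_jw_{0,j}f_{j,1}+e^f,\qquad y^u=s^{-1/2}\sum_{k\in\cA}\sum_jw_{k,j}u_{j,k}+e^u,
\]
where $e^f$ and $e^u$ are independent $N(0,2)$ variables, independent of the window. Since $\mathcal C$ lies in the unit ball, Assumption~\ref{as:factor} holds with $S_0=1$.

Partition the $NT$ cells into at most $3n_f$ groups of at most $NT/n_f$ cells. Let $Y^f_{i,t}$ be identical within groups and independent across them. Do the same for $Y^u$ with $n_u$. Then Assumption~\ref{as:dep} holds.

For two parameter values, put $\Delta_f=|w_0-w_0'|_2^2$ and $\Delta_u=s^{-1}\sum_{k\in[K]}|w_k-w_k'|_2^2$. Even if both arrays are observed, the Kullback--Leibler divergence between the two samples is at most
\begin{equation}\label{eq:kl}
\tfrac34(n_f\Delta_f+n_u\Delta_u).
\end{equation}
The law of the window does not depend on the parameters, and $\mathcal R(\tilde y)=\|\tilde y-\E[y|x_1,\dots,x_m]\|^2$. Let $B$ be the $K\times K_f$ loading matrix. For $s/K$ small,
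\[
\Var(\E[f_j|x_j])=B^\top B(I+B^\top B)^{-1}\succeq I/2,\qquad\Var(\E[u_j|x_j])\succeq I-B(B^\top B)^{-1}B^\top.
\]
On vectors $v$ with at most $2s$ nonzero entries, the last quadratic form is at least $(1-2s/(3\kappa^3K))|v|_2^2\ge|v|_2^2/2$. So if two parameter values differ only in $w_0$, or only in $(w_k)_{k\in[K]}$, their optimal forecasts are at squared distance at least $\Delta_f/2$ or $\Delta_u/2$, respectively.

We use Fano's inequality in the following form. Suppose that $Q\ge16$ hypotheses have pairwise divergences at most $(\log Q)/4$ and optimal forecasts at pairwise squared distance at least $t$. Then, under one of them, $\mathcal R(\tilde y)\ge t/4$ with probability at least $1/2$. It suffices to obtain each of the two terms of the bound separately. Below, $c_0$ is a small absolute constant.

\medskip\noindent\emph{The dictionary term.} Apply Lemma~\ref{lem:koyck} (ii) with $d=1\vee(\log n)/100$. Then
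\[
\cL_m(\log n)/900\le L_0\le Cn^{1/4}\log n,\qquad e^{-10d}\ge e^{-10}n^{-1/10}.
\]
The set $\mathcal C$ contains an $L_0$-dimensional ball of squared radius $5e^{-10d}/L_0$. In orthonormal coordinates, it therefore contains the cube $[-\beta,\beta]^{L_0}$ with $\beta^2=c_0/n$. By a volume comparison, a cube $[-\beta,\beta]^k$ contains $16^k$ points at pairwise squared distance at least $c\beta^2k$.

If $n_f\le2n$, let $w_0$ range over such points with $k=L_0$, and set the other weights to zero. By Equation~\eqref{eq:kl}, the divergences are at most $6c_0L_0$. Otherwise $n_u\le2sn$. In that case, take $w_0=0$ and $\cA=[s]$, and let $(w_1,\dots,w_s)$ range over such points with $k=sL_0$. The divergences are at most $6c_0sL_0$. In both cases, Fano's inequality applies with $t$ of order $L_0/n$.

\medskip\noindent\emph{The selection term.} For $K\ge4s$, there are $Q$ subsets of $[K]$ of size $s$ whose pairwise symmetric differences exceed $s/2$, with $\log Q\ge0.23\,s\log(K/s)$; see \cite{massart2007}, Lemma 4.10. Since $s/K$ is small, $Q\ge16$. Let $\cA$ range over these subsets. Take $w_0=0$ and $w_k=\beta\mathbf e_m\in\mathcal C$ for $k\in\cA$, where now $\beta^2=c_0s\log(K/s)/n_u\le1$. Then $\beta^2/2\le\Delta_u\le2\beta^2$, and Fano's inequality applies with $t=\beta^2/4$.
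\end{proof}

\end{document}
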